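\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Outage of Age-of-Information in Multi-Source Systems: A Short Proof with Two Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A guarantee on the age of information (AoI) requires control of the tail of its distribution. Lin, Huang, and Hsu studied this tail for $n$ periodically sampled sources with i.i.d.\ transmission times under round robin scheduling. Their main theorem gives asymptotically matching bounds on the probability that the peak AoI of source $i$ reaches $nx$ in the first-come-first-serve (FCFS) queue. We give a short, self-contained proof. Each Chernoff parameter works for an initial or a final segment of the possible backlog lengths, so two parameters work for all of them. Two applications of the martingale maximal inequality then replace the sum over backlog lengths, the cut-off, and the series estimate of the usual proof. The upper bound holds for every $n$, without stability or moment assumptions, and its prefactor $2$ is the best absolute constant. Its exponent is exact as $n\to\infty$ with $i/n$ fixed. The exponent printed in the original statement has to be corrected for the lower bound to hold, as we show by examples. We also give a short proof of the upper bound for the single packet queue.
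\end{abstract}

\section{Introduction}
Monitoring and control applications depend on how recent the information at the receiver is. The age of information (AoI) \cite{KYG} quantifies this; see \cite{survey} for a survey. When many devices share a channel and each has a freshness requirement, the quantity of interest is the outage probability, that is, the probability that the peak AoI reaches a threshold.

Lin, Huang, and Hsu \cite{LHH} analyzed this probability for $n$ sources under round robin scheduling. Their main result \cite[Sec.~III-B]{LHH} consists of an upper bound, a lower bound, and the resulting decay rate in $n$ for the first-come-first-serve (FCFS) queue. They also gave an upper bound for the single packet queue. The analysis was extended to heterogeneous sampling periods in \cite{LHH2}.

The FCFS problem is a form of the many-sources asymptotic of Botvich and Duffield \cite{BD} and Courcoubetis and Weber \cite{CW}. The proof in \cite{LHH} follows the standard route to such results \cite[Ch.~1]{GOW}. An outage is caused by a backlog extending over some number $r$ of batches. For the lower bound, one keeps a single $r$ and applies Cram\'er's theorem. For the upper bound, one adds the Chernoff bounds for all $r$, cuts the sum, dominates its tail by a geometric series, and compares that series with the largest term. This requires a stability condition and leaves a constant that depends on the system.

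Martingales avoid the summation. Kingman \cite{Kingman} bounded the waiting time with one exponential martingale, and Zhong et al.\ \cite{Zhong} applied this method to the peak AoI of a single source. Howard et al.\ \cite[Sec.~5.2]{Howard} explain how a Chernoff bound at one time extends to a bound on crossing a whole line. However, one such martingale does not in general attain the many-sources exponent (see Section~\ref{sec:disc}).

In this work, we show that two martingales always do. For a fixed parameter, the Chernoff exponent is affine in $r$. The values of $r$ at which it exceeds a given level therefore form an initial or a final segment, and any cover by such segments contains a cover by at most two. This is the whole argument for the upper bound. It involves no series, no optimizing parameter, and no case distinction, and it gives the sharp prefactor $2$. Using different martingales on different time ranges is a familiar device, often called peeling. Our contribution is the covering observation, which we have not seen elsewhere. The lower bound uses the same idea as \cite{LHH}, and we include a proof of the classical estimate behind it. The only results used without proof are optional stopping at a bounded time and the central limit theorem.

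Our exponent differs from the one printed in \cite{LHH} in the sign of one term and in the range of the Chernoff parameter. Our upper bound implies the printed upper bound. The printed lower bound and decay rate are false in general, and we prove their corrected forms.

Section~\ref{sec:model} describes the system. Sections~\ref{sec:fcfs} and~\ref{sec:spq} treat the FCFS queue and the single packet queue. Section~\ref{sec:disc} explains the corrections and shows that the constant is sharp, and Section~\ref{sec:concl} concludes.

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$ and $\mathbb{N}=\{1,2,\dots\}$. An initial segment of $[k]$ is a set $\{r\in[k]:r\le s\}$, and a final segment is a set $\{r\in[k]:r\ge s\}$. Either may be empty. We use the conventions $e^{-\infty}=0$ and $\log 0=-\infty$.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Network Model}
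The model is that of \cite{LHH}. Fix $b>0$. At time $k\cdot nb$, $k\in\mathbb{N}$, each of $n$ sources generates a packet, and these $n$ packets form batch $k$. A base station (BS), initially empty, keeps one queue per source. It transmits one packet at a time from sources $1,\dots,n$ in cyclic order, and it waits whenever the queue whose turn has come is empty.

In the FCFS queue, all packets are kept and each source's packets are sent in order of arrival. In the single packet queue, a new packet replaces any waiting packet of the same source. A transmission in progress is not interrupted, and an arrival is stored before any transmission that starts at the same instant.

The transmission times are i.i.d.\ copies of a random variable $V$ with values in $[0,\infty)$. We put
\[
\Lambda(\theta)=\log\E[e^{\theta V}],\qquad \Theta=\{\theta\ge0:\Lambda(\theta)<\infty\}.
\]
No moment assumption is made, so $\Theta$ may be $\{0\}$.

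\subsection{Age of Information and Problem Formulation}
Let $S_i(k)$ and $D_i(k)$ be the generation and departure times of the $k$-th transmitted packet of source $i$, with $S_i(0)=0$. The peak age is
\[
A_i(k)=D_i(k)-S_i(k-1).
\]
For a threshold $x>0$, the outage probability is
\[
P^n_{out,i}(x)=\lim_{k\to\infty}\Pr(A_i(k)\ge nx).
\]
The goal is to bound it for each $n$ and to find its exponential decay rate as $n$ grows.

\section{FCFS Queue}\label{sec:fcfs}
We first write the outage event as a boundary crossing of a random walk, and then bound the crossing probability.

\subsection{Age analysis under FCFS queue}
Fix $i$ and $k$, and let $\alpha=i/n$. For $r\in[k]$, let $Y_r$ be the total transmission time of the first $i$ packets of batch $k$ and of all packets of the $r-1$ preceding batches. Thus $Y_r$ is a sum of $n(r-1+\alpha)$ copies of $V$, and $Y_{r+1}$ adds $n$ new independent copies. The following is the usual busy period formula, which also appears in \cite{LHH}.

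\begin{lemma}\label{lem:age}
Under FCFS, $\{A_i(k)\ge nx\}=E_1\cup\dots\cup E_k$, where
\[
E_r=\{Y_r\ge n(x+(r-2)b)\}.
\]
\end{lemma}
\begin{IEEEproof}
The work $Y_r$ cannot start before batch $k-r+1$ arrives, so $D_i(k)\ge(k-r+1)nb+Y_r$. Equality holds when $k-r+1$ is the last batch in $[k]$ whose first packet is sent immediately on arrival, because the BS does not idle from then until $D_i(k)$. Such a batch exists, since batch $1$ qualifies. Subtracting $S_i(k-1)=(k-1)nb$ gives $A_i(k)=\max_{r\in[k]}\{Y_r-(r-2)nb\}$.
\end{IEEEproof}

The law of $(Y_1,\dots,Y_r)$ is the same for all $k\ge r$. Hence $\Pr(A_i(k)\ge nx)$ is nondecreasing in $k$, and its limit $P^n_{out,i}(x)$ exists.

\subsection{Outage analysis under FCFS queue}
The Chernoff exponent of $E_r$ with parameter $\theta\in\Theta$ is
\begin{equation}\label{eq:f}
f_r(\theta)=\theta\,(x+(r-2)b)-(r-1+\alpha)\Lambda(\theta).
\end{equation}
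Define
\begin{equation}\label{eq:J}
J_r=\sup_{\theta\in\Theta}f_r(\theta),\qquad \gamma=\inf_{r\in\mathbb{N}}J_r ,
\end{equation}
both of which lie in $[0,\infty]$. We begin with the upper bound.

\begin{theorem}\label{thm:up}
Under FCFS, for all $n$, $i\in[n]$, $k$, and $x>0$,
\[
\Pr(A_i(k)\ge nx)\le 2\exp\Big(-n\min_{r\in[k]}J_r\Big).
\]
Consequently, $P^n_{out,i}(x)\le 2e^{-n\gamma}$.
\end{theorem}
\begin{IEEEproof}
Fix a real $g<\min_{r\in[k]}J_r$, and for $\theta\in\Theta$ let
\[
R_\theta=\{r\in[k]:f_r(\theta)>g\}.
\]
The process $M_r=\exp\big(\theta Y_r-n(r-1+\alpha)\Lambda(\theta)\big)$ is a positive martingale with mean one, and $M_r\ge e^{nf_r(\theta)}$ on $E_r$. Therefore
\begin{equation}\label{eq:ville}
\Pr\Big(\bigcup_{r\in R_\theta}E_r\Big)\le\Pr\Big(\max_{r\in[k]}M_r\ge e^{ng}\Big)\le e^{-ng}.
\end{equation}
The last step is Ville's inequality \cite{Ville}: stop $M_r$ when it first reaches $e^{ng}$, or else at time $k$, and take expectations.

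By the choice of $g$, the sets $R_\theta$ cover $[k]$. Since $f_r(\theta)$ is affine in $r$, each of them is an initial or a final segment. The longest initial one and the longest final one contain all the others, so at most two of the sets cover $[k]$. Lemma~\ref{lem:age} and \eqref{eq:ville} now give $\Pr(A_i(k)\ge nx)\le2e^{-ng}$. Let $g$ increase to $\min_{r\in[k]}J_r$.
\end{IEEEproof}

For the lower bound we need the classical estimate of Cram\'er and Chernoff. Its proof is given in Appendix~\ref{app:cramer}.

\begin{lemma}\label{lem:cramer}
Let $X,X_1,X_2,\dots$ be i.i.d.\ real random variables. Then
\[
\liminf_{m\to\infty}\Pr(X_1+\dots+X_m\ge0)^{1/m}\ge\inf_{\theta\ge0}\E[e^{\theta X}].
\]
\end{lemma}

\begin{theorem}\label{thm:low}
Fix $x>0$, a rational $\alpha\in(0,1]$, $r\in\mathbb{N}$, and $\epsilon>0$. Under FCFS, for all sufficiently large $n$ such that $i=\alpha n$ is an integer, and all $k\ge r$,
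\[
P^n_{out,i}(x)\ge\Pr(A_i(k)\ge nx)\ge e^{-n(J_r+\epsilon)}.
\]
\end{theorem}
\begin{IEEEproof}
Put $t=r-1+\alpha$ and $X=V-(x+(r-2)b)/t$. Then $E_r$ is the event that a sum of $m=nt$ independent copies of $X$ is nonnegative, and $\inf_{\theta\ge0}\E[e^{\theta X}]=e^{-J_r/t}$. Apply Lemmas~\ref{lem:age} and~\ref{lem:cramer}.
\end{IEEEproof}

Since $r$ and $\epsilon$ are arbitrary, the two theorems give the decay rate.

\begin{corollary}\label{cor:rate}
Under FCFS, for every $x>0$, as $n\to\infty$ with $i/n=\alpha$ fixed,
\begin{equation}\label{eq:rate}
\frac1n\log P^n_{out,i}(x)\longrightarrow-\gamma .
\end{equation}
For each fixed $k$, likewise, $\frac1n\log\Pr(A_i(k)\ge nx)$ converges to $-\min_{r\in[k]}J_r$.
\end{corollary}

This completes the proof of the main result. The formula in \cite{LHH} contains the ratio $i/n$, which we have therefore held fixed. Appendix~\ref{app:index} also treats $i=\lceil\alpha n\rceil$ and constant $i$, under the stability condition of \cite{LHH} and, for constant $i$, a condition on the tail of $V$.

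\section{Single Packet Queue}\label{sec:spq}
As in \cite{LHH}, we use the fact that a packet waits less than one period. Looking at the system from the next sampling instant makes it unnecessary to track idle times or count replaced packets.

\subsection{Age analysis under single packet queue}
\begin{lemma}\label{lem:spq}
For $k\ge2$, let $Z$ be the total duration of the $n+1$ consecutive transmissions from the $(k-1)$-th of source $i$ to its $k$-th, inclusive. In the single packet queue, $A_i(k)\le nb+Z$.
\end{lemma}
\begin{IEEEproof}
Let $\tau=S_i(k-1)+nb$. The first of these transmissions starts before $\tau$, since otherwise its packet would have been replaced. The other $n$ belong to distinct sources. Each source receives a packet at time $\tau$, so each of these $n$ transmissions that has not started by then has a packet ready until it starts. Hence, from $\tau$ until $D_i(k)$, the BS never idles and works only on these $n+1$ transmissions. This gives $D_i(k)\le\tau+Z$.
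\end{IEEEproof}

\subsection{Outage analysis under single packet queue}
\begin{theorem}\label{thm:spq}
In the single packet queue, for all $n$, $i\in[n]$, $k\ge2$, and $x>0$,
\[
\frac1n\log\Pr(A_i(k)\ge nx)\le-\sup_{\theta\in\Theta}\Big[\theta(x-b)-\frac{n+1}{n}\Lambda(\theta)\Big].
\]
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:spq} and Markov's inequality, the probability is at most $e^{-n\theta(x-b)}\E[e^{\theta Z}]$, and $\E[e^{\theta Z}]=e^{(n+1)\Lambda(\theta)}$.
\end{IEEEproof}

The bound is uniform in $k$. It therefore applies to $P^n_{out,i}(x)$, read as an upper limit if necessary. Letting $n\to\infty$ for each fixed $\theta$ gives the following.

\begin{corollary}
In the single packet queue, for every $x>0$ and any choice of $i\in[n]$ for each $n$,
\[
\limsup_{n\to\infty}\frac1n\log P^n_{out,i}(x)\le-\sup_{\theta\in\Theta}[\theta(x-b)-\Lambda(\theta)].
\]
\end{corollary}

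\section{Discussion and Examples}\label{sec:disc}
We first compare \eqref{eq:J} with the FCFS statements in \cite{LHH}. In place of $J_r$, those statements have
\[
\tilde J_r=\sup_{\theta:\,\Lambda(\theta)<\theta b}\big[\theta(x+(r-2)b)-(r+1-\alpha)\Lambda(\theta)\big],
\]
with $\theta>0$ as in their proofs. Since $\Lambda(\theta)\ge0$ and $\alpha\le1$, we have $\tilde J_r\le J_r$. Thus Theorem~\ref{thm:up} implies the upper bound of \cite{LHH}, with its unspecified constant equal to $2$.

The lower bound must be read for large $n$, with the error term $n\epsilon$ that appears in \cite[App.~C]{LHH}. Even then, it fails with $\tilde J_r$, as does the decay rate. There are two separate reasons.

\begin{example}[The coefficient]
Let $V\equiv1$, $b=2$, $\alpha=1/2$, and $x=3$. Then $A_i(k)=5n/2$, so the outage probability is zero. However, $\tilde J_1=\sup_{\theta>0}(-\theta/2)=0$. The coefficient $r+1-\alpha$ is a sign slip for $r-(1-\alpha)$. The later paper \cite[Cor.~3]{LHH2} has the correct coefficient, but keeps the constraint on $\theta$.
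\end{example}

\begin{example}[The range of $\theta$ and $r$]\label{ex:range}
Let $\alpha=1$, so that the two coefficients agree. Take $b=1$ and $x=11/4$, and let $V$ equal $2$ with probability $1/4$ and $0$ otherwise. Then $\Lambda(\theta)<\theta b$ exactly when $0<\theta<\theta^*=\log3$, and
\[
f_r(\theta^*)=\tfrac34\log3,\qquad f_r'(\theta^*)=\tfrac34-\tfrac r2 .
\]
Since $f_1$ is concave and $f_1'(\theta^*)>0$, we get $\tilde J_1=\frac34\log3$. For every integer $r$ the derivative is nonzero, so $J_r>\frac34\log3$. Also $J_r\ge f_r(\theta^*/2)\to\infty$. Hence $\gamma>\tilde J_1$, and a lower bound with exponent $\tilde J_1$ would contradict Theorem~\ref{thm:up}. The value $r=3/2$ gives $J_{3/2}=\frac34\log3$, so $r$ must also be restricted to integers.
\end{example}

The exponent \eqref{eq:J} is the one toward which the argument of \cite{LHH} is directed: in its Appendix~B, $r$ is an integer and the supremum over $\theta$ is unconstrained.

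Example~\ref{ex:range} also shows why a second martingale is needed. If one parameter is to serve for all $r\in\mathbb{N}$, as in Kingman's method, it must satisfy $\Lambda(\theta)\le\theta b$. The resulting exponent is then at most $\frac34\log3<\gamma$. Short backlogs may call for a parameter with $\Lambda(\theta)>\theta b$, and Theorem~\ref{thm:up} shows that one such parameter is enough. The price of using two parameters cannot be lowered.

\begin{example}[The constant $2$ is sharp]
Let $n=i=1$, $b=p^{-2}$, and $x=2b+2$, where $p\downarrow0$. Let $V$ equal $b+2$ with probability $p^2$, $b+1$ with probability $p$, and $0$ otherwise. An outage occurs if $Y_1=b+2$, or if $Y_1=Y_2-Y_1=b+1$. Hence $P^1_{out,1}(x)\ge2p^2$.

On the other hand, $e^{-f_r(\theta)}=e^{-2\theta}\psi(\theta)^r$, where
\[
\psi(\theta)=\E[e^{\theta(V-b)}]\le p^2e^{2\theta}+pe^{\theta}+e^{-\theta b}.
\]
Letting $\theta\to\infty$ gives $e^{-J_1}\le p^2$. Taking $\theta=p$ gives $\psi(p)\le(1+o(1))p$, so $e^{-J_r}\le(1+o(1))p^2$ uniformly in $r\ge2$. Therefore $P^1_{out,1}(x)\ge(2-o(1))e^{-\gamma}$.
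\end{example}

\section{Conclusion}\label{sec:concl}
We have given a short proof of the outage bounds of \cite{LHH} for periodic sources with i.i.d.\ transmission times under round robin scheduling, with the FCFS exponent corrected. The FCFS upper bound follows from one fact: the Chernoff exponent is affine in the length of the backlog, so two martingales cover all lengths. The bound $2e^{-n\gamma}$ holds for every number of sources and every transmission time distribution, and its exponent is exact as $n\to\infty$ with $i/n$ fixed.

\appendices

\section{Proof of Lemma~\ref{lem:cramer}}\label{app:cramer}
This is the classical argument by truncation and change of measure; see \cite[Sec.~2.2]{DZ}, and \cite{CP} for a different proof.

\begin{IEEEproof}
Write $T_m=X_1+\dots+X_m$ and $\rho=\inf_{\theta\ge0}\E[e^{\theta X}]$. If $\Pr(X>0)=0$, then $\Pr(T_m\ge0)=\Pr(X=0)^m=\rho^m$.

Otherwise, choose $\ell_0$ with $\Pr(0<X\le \ell_0)>0$. For each integer $\ell\ge \ell_0$, the smooth function
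\[
\varphi_\ell(\theta)=\E\big[e^{\theta X}\mathbf{1}\{|X|\le \ell\}\big]
\]
tends to infinity as $\theta\to\infty$, so it has a minimizer $\theta_\ell$ on $[0,\infty)$. Let $Q$ make the $X_j$ i.i.d.\ with density $e^{\theta_\ell X}\mathbf{1}\{|X|\le \ell\}/\varphi_\ell(\theta_\ell)$ relative to their original law. Their mean under $Q$ is $\mu=\varphi_\ell'(\theta_\ell)/\varphi_\ell(\theta_\ell)$, and minimality gives $\mu\ge0$ and $\theta_\ell\mu=0$. On the event $B_m=\{0\le T_m-m\mu\le\sqrt m\}$ we thus have $T_m\ge0$ and $\theta_\ell T_m\le\theta_\ell\sqrt m$. Hence
\[
\Pr(T_m\ge0)\ge\varphi_\ell(\theta_\ell)^m\,e^{-\theta_\ell\sqrt m}\,Q(B_m).
\]
By the central limit theorem, $Q(B_m)$ has a positive limit (it equals $1$ if the variance is zero). So $\liminf_m\Pr(T_m\ge0)^{1/m}\ge\varphi_\ell(\theta_\ell)$.

Finally, $\varphi_{\ell_0}(\theta_\ell)\le\varphi_\ell(\theta_\ell)\le\varphi_\ell(0)\le1$, so the sequence $\theta_\ell$ is bounded. Along a subsequence with $\theta_\ell\to\theta$, Fatou's lemma gives $\liminf_\ell\varphi_\ell(\theta_\ell)\ge\E[e^{\theta X}]\ge\rho$.
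\end{IEEEproof}

\section{Other Choices of the Source Index}\label{app:index}
This appendix is not needed for the results above. Its hypothesis on $\theta_0$ is the condition under which the supremum in $\tilde J_r$ is over a nonempty set.

\begin{proposition}
Suppose that $\Lambda(\theta_0)<\theta_0b$ for some $\theta_0>0$. Then \eqref{eq:rate} also holds in the following two cases, with $\gamma$ evaluated at the stated $\alpha$:
\begin{enumerate}
\item $i=\lceil\alpha n\rceil$ for a real $\alpha\in(0,1]$;
\item $i$ is constant and $\alpha=0$, provided that $-y^{-1}\log\Pr(V\ge y)$ has a limit $\lambda\in[0,\infty]$ as $y\to\infty$. This is automatic if $\Theta=[0,\infty)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
In both cases $i/n\to\alpha$ and $i\ge\alpha n$. Fix a real $g<\gamma$. For all large $r$ we have $f_r(\theta_0)>g$, whatever the value of $\alpha$ in $[0,1]$. For each of the finitely many other $r$, choose $\theta$ with $f_r(\theta)>g$. These inequalities persist for large $n$ when $\alpha$ is replaced by $i/n$. Theorem~\ref{thm:up} then gives $P^n_{out,i}(x)\le2e^{-ng}$.

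For the lower bound, fix $r$ and put $t=r-1+\alpha$ and $a=x+(r-2)b$. If $a\le0$, then $E_r$ is certain, so assume $a>0$. If $t>0$, then $Y_r$ has at least $m=\lceil nt\rceil$ nonnegative terms, and $E_r$ occurs whenever the first $m$ of them have average at least $a/t$. Lemma~\ref{lem:cramer} gives $\liminf_n\frac1n\log\Pr(E_r)\ge-J_r$. If $t=0$, then $r=1$ and we are in the second case. Here $\sup\Theta=\lambda$, so $J_1=a\lambda$, and the same conclusion follows from $\Pr(E_1)\ge\Pr(V\ge na)$.
\end{IEEEproof}

The tail condition for constant $i$ cannot be dropped. Take $i=1$, $x=b+1$, and $\Pr(V=2^j)\propto e^{-2^j}$ for $j\ge0$. Choose $b$ so large that $f_r(1/2)>3$ for all $r\ge2$ and all $n$. By \eqref{eq:ville}, $P^n_{out,1}(x)$ lies between $\Pr(V\ge n)$ and $\Pr(V\ge n)+e^{-3n}$. Thus $-\frac1n\log P^n_{out,1}(x)$ tends to $1$ along $n=2^j$ and to $2$ along $n=2^j+1$, and no decay rate exists.

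\end{document}
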